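\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{A Short Proof of the Large Sample Properties of Two-Stage Estimation with Semi-Continuous Exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-continuous exposure is zero in part of the population and varies continuously in the rest. Wang et al.\ (2025) estimate its causal effects in two stages. Their main result is that the estimator is consistent in Stage~I, doubly robust in Stage~II, and jointly asymptotically normal. We give a short, self-contained proof of all three statements. Once the logistic propensity score has been fitted, the remaining equations form a triangular polynomial system, and a single inequality shows that its coefficients converge. Consistency then follows by continuity, each causal effect is identified by one conditional expectation, and normality follows from an exact linearization. No general theorem on estimating equations is used. Beyond the conditions for consistency, the normal limit requires only that the two matrices in the sandwich formula exist.
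\end{abstract}

\section{Introduction}
\subsection{Background}

Propensity score (PS) methods adjust for measured confounding of binary exposures \citep{rr83} and of continuous ones \citep{iv04}. Exposures such as alcohol intake have both features, which led \citet{ah21} to a PS based on a two-part model. \citet{wang25} use such a model in two stages. Stage~I regresses the outcome on the dose and its PS among the exposed. Stage~II subtracts the fitted dose effect and estimates the effect of exposure status by augmented inverse probability weighting (AIPW). Their Theorems~1--3 give the large sample properties of this procedure.

The existing argument checks that the estimating functions have mean zero, by refactorizing a joint density in Stage~I and by a calculation with three cases in Stage~II. The passage to consistency and the control of a Taylor remainder are left to the general theory of estimating equations \citep{nm94,vdv98}. That theory proceeds through uniform laws of large numbers, separation of the root, and integrable envelopes. For logistic weights, the envelopes lead to exponential moment conditions on the covariates \citep[Remark~2]{mw19}. We know of no other proof for this estimator.

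In this article we replace that machinery by two observations. First, the ratios of the fitted weights to their population counterparts tend to one simultaneously for all individuals in the sample, so the ordinary law of large numbers applies to weighted averages. Second, given the weights, every other parameter is found by solving linear equations one after another. The Stage~I effect is then read off by subtracting two normal equations, and both halves of double robustness come from one identity.

The ingredients have well-known precedents. The Stage~I subtraction is the Frisch--Waugh--Lovell argument linking PS regression to E-estimation \citep{rmn92,vd14}; see also \citet[Theorem~14.1]{ding23}. The product form of the AIPW bias is standard in the literature that follows \citet{rrz94} and \citet{br05}. Our treatment of the logistic fit uses convexity as in \citet{hp11}, with the multiplicative Hessian bound of \citet{bach10} and \citet{kuch18}. Playing the largest covariate against a root-$n$ error is a device from empirical likelihood \citep{owen90}, and \citet{mw19} use a related maximum to handle trimming. Our contribution is to combine these ideas so that no general asymptotic theory is needed. Each is proved here in the form used.

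Section~\ref{sec:example} gives a motivating example. Section~\ref{sec:model} sets out the causal model, and Section~\ref{sec:est} defines the estimator and states the theorems. Section~\ref{sec:depart} shows why the model is needed, and Section~\ref{sec:disc} concludes. Complete proofs are in Appendices~\ref{app:id} and~\ref{app:large}.

\subsection{An Example with a Skewed Covariate}\label{sec:example}

Suppose that exposure status $A$ is decided by a fair coin, and that a lognormal covariate $X$ is included in the logistic PS because it predicts the outcome. The true slope is zero and the true weights are bounded. At parameter value $(b_0,b_1)$, however, the weights are $A(1+e^{-b_0-b_1X})$ and $(1-A)(1+e^{b_0+b_1X})$, and one of them has infinite mean whenever $b_1\ne0$. The weights therefore have no integrable envelope on any neighborhood of the truth. Our proof covers this case because it takes expectations at only one value of the logistic parameter.

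\section{A Causal Model for a Semi-Continuous Exposure}\label{sec:model}
\subsection{Notation and Causal Estimands}

We observe $n$ independent copies of $(Y,A,D,X)$. Here $Y$ is the outcome, $A\in\{0,1\}$ is exposure status, $D$ is the log dose (set to $0$ when $A=0$), and $X=(X_1',X_2',X_3')'$ holds the covariates. Put $Z_j=(X_j',X_3')'$ and $\bar Z_j=(1,Z_j')'$ for $j=1,2$. Sample averages are written $\Pn$. The potential outcomes are $Y(1,d)$ and $Y(0,d)\equiv Y(0,0)$. For $d$ in a nondegenerate interval $\mathcal I$ they follow the marginal structural model
\begin{equation}\label{eq:msm}
E\{Y(a,d)\}=\psi_0+\psi_{11}a(d-c)+\psi_{12}a .
\end{equation}
The targets are the dose effect $\psi_{11}$ and the effect $\psi_{12}$ of exposure at the reference dose $c$.

\subsection{Assumptions for Identification}

The following are Assumptions 1--3 of \citet{wang25}.

\begin{assumption}[Stable unit treatment value]\label{a1}
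Individuals do not interfere with one another, and $Y=Y(A,D)$.
\end{assumption}
\begin{assumption}[Exchangeability]\label{a2}
Each $Y(1,d)$ is independent of $D$ given $(A=1,Z_1)$, and each pair $\{Y(0,0),Y(1,d)\}$ is independent of $A$ given $Z_2$.
\end{assumption}
\begin{assumption}[Positivity]\label{a3}
Almost surely, $0<P(A=1\mid Z_2)<1$, and given $(A=1,Z_1)$ the dose has a density that is positive on $\mathcal I$.
\end{assumption}

\subsection{The Data Generating Model and the Propensity Scores}

\citet[Section~2]{wang25} work under a causal graph and an outcome regression. In the graph (their Figure~2), $A$ is generated from $Z_2$, the dose from $(A,Z_1)$, and $Y$ from $(A,D,X)$, with no unmeasured common cause. That is, for a measurable function $y$ and an error $\varepsilon$,
\begin{equation}\label{eq:graph}
Y(a,d)=y(a,d,X,\varepsilon),\quad \varepsilon\perp(A,D)\mid X,\quad
A\perp X\mid Z_2,\quad D\perp X\mid(A=1,Z_1).
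\end{equation}
In particular, Assumption~\ref{a3} holds with $X$ in place of $Z_1$ and $Z_2$. Their outcome regression (their equation~(4)) is the special case of
\begin{equation}\label{eq:outcome}
E(Y\mid A,D,X)=\kappa A(D-c)+r_A(X)
\end{equation}
in which $r_0$ is affine and $r_1-r_0$ is constant. We allow arbitrary $r_0$ and $r_1$. Models \eqref{eq:msm}--\eqref{eq:outcome} are in force except in Section~\ref{sec:depart}. They are linked by the next lemma, proved in Appendix~\ref{app:id}.

\begin{lemma}\label{lem:id}
Under Assumptions \ref{a1}--\ref{a3}, $\kappa=\psi_{11}$ and $E\{r_a(X)\}=\psi_0+\psi_{12}a$ for $a=0,1$.
\end{lemma}

The working scores are $S_1=\bar Z_1'\alpha_1$ and $S_2=\sigma(\bar Z_2'\alpha_2)$, where $\sigma(t)=1/(1+e^{-t})$. We call the first model correct if $S_1=E(D\mid A=1,Z_1)$ for some $\alpha_1$, and the second correct if $S_2=P(A=1\mid Z_2)$ for some $\alpha_2$. By \eqref{eq:graph}, conditioning on all of $X$ gives the same definitions.

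\section{The Two-Stage Estimator}\label{sec:est}
\subsection{Stage I: The Effect of Dose}

Let $\gamma_1=(\gamma_{10},\gamma_{11},\gamma_{12})'$ and $Q=(1,D,S_1)'$. Stage~I estimates $\phi_1=(\gamma_1',\alpha_1')'$ by setting to zero the sample averages of
\begin{equation}\label{eq:stage1}
U_{11}=AQ(Y-Q'\gamma_1),\qquad U_{12}=A\bar Z_1(D-S_1).
\end{equation}

\subsection{Stage II: The Effect of Exposure Status}

Define
\[
R=Y-\gamma_{11}A(D-c),\quad w_1=\frac{A}{S_2},\quad w_0=\frac{1-A}{1-S_2},\quad
m_a=V'\theta_a,\quad \mu_a=\gamma_{20}+\gamma_{21}a .
\]
Here $V=(1,X')'$, or any subvector that retains the intercept. Given $\hat\gamma_{11}$, Stage~II estimates $\gamma_2=(\gamma_{20},\gamma_{21})'$, $\alpha_2$, $\theta_0$ and $\theta_1$ from
\begin{equation}\label{eq:stage2}
\begin{gathered}
U_{21}=\sum_{a=0}^1(1,a)'\{m_a+w_a(R-m_a)-\mu_a\},\\
U_{22}=\bar Z_2(A-S_2),\qquad U_{23a}=I(A=a)V(R-m_a)\quad(a=0,1).
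\end{gathered}
\end{equation}
The expression in braces equals $w_a(R-\mu_a)-(w_a-1)(m_a-\mu_a)$, the form used by \citet{wang25}. We call the imputation model correct if, at $\gamma_{11}=\psi_{11}$, some $\theta_a$ gives $m_a=E(R\mid A=a,X)$ for each $a$.

\subsection{Consistency and Asymptotic Normality}

Let $U(\Omega)$ stack \eqref{eq:stage1} and \eqref{eq:stage2}, with $\Omega$ collecting all the parameters. The estimator $\hat\Omega$ solves $\Pn U=0$, and the population value solves $E(U)=0$. We prove that both roots exist and are unique, the former with probability tending to one. The true coefficients of a correct working model solve its population equation, so they are its population values.

\citet{wang25} leave their regularity conditions unspecified. We use the following.

\begin{assumption}[Regularity]\label{a4}
\textup{(i)} $D$ and $X$ have finite second moments, $\mathrm{var}(X)$ is nonsingular, and $Y$, $DY$ and $XY$ are integrable.
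\textup{(ii)} At the population value of $\alpha_1$, $S_1$ is not constant.
\textup{(iii)} At the population value of $\alpha_2$, $w_aY$, $w_aD$ and $w_aV$ are integrable for $a=0,1$.
\end{assumption}

These conditions only make the problem well posed. For $V=(1,X')'$, the moment conditions say exactly that $U$ is integrable as the parameters other than $\alpha_2$ range over an open set. The two nondegeneracy conditions are necessary for the root to be unique. All are therefore implied by the standard conditions, under which $U$ is integrable near $\Omega$ and its expectation has a nonsingular derivative.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4}\textup{(i), (ii)}, with a correct model for $S_1$, we have $\hat\phi_1\pto\phi_1$ and $\hat\gamma_{11}\pto\psi_{11}$.
\end{theorem}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4}\textup{(i), (iii)}, let $\hat\gamma_{11}$ be any estimator with $\hat\gamma_{11}\pto\psi_{11}$. If the model for $S_2$ or the imputation model is correct, then $\hat\gamma_2\pto\gamma_2=(\psi_0,\psi_{12})'$.
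\end{theorem}

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a4}, $\hat\Omega\pto\Omega$, whether or not the working models are correct. If the expectations $\mathcal A=-E(\partial U/\partial\Omega')$ and $\mathcal B=E(UU')$ are finite at the population value, then $\mathcal A$ is invertible and
\[
\sqrt n(\hat\Omega-\Omega)\stackrel{d}{\to}N\{0,\ \mathcal A^{-1}\mathcal B(\mathcal A^{-1})'\}.
\]
\end{theorem}

\citet{wang25} also consider inverse probability weighting (IPW) and PS regression in Stage~II. These drop $U_{23a}$ and replace $U_{21}$ by, respectively,
\begin{equation}\label{eq:variants}
\sum_{a=0}^1(1,a)'w_a(R-\mu_a)\qquad\text{and}\qquad(1,A,S_2)'(R-\mu_A-\gamma_{22}S_2).
\end{equation}
The coefficient $\gamma_{22}$, which their Theorem~2 lists, occurs only in the second of these.

\begin{corollary}\label{cor}
For IPW, read Assumption \ref{a4}\textup{(iii)} with $V=1$. For PS regression, replace it by the condition that $S_2$ is not constant. Then Theorem~\ref{t3} holds for both methods. Under the hypotheses of Theorem~\ref{t2} with a correct model for $S_2$, we have $\hat\gamma_{21}\pto\psi_{12}$ for IPW, and also for PS regression if $r_1-r_0$ is constant.
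\end{corollary}

Appendix~\ref{app:large} contains the proofs.

\section{Implications of Departures from the Model}\label{sec:depart}

The theorem statements in \citet{wang25} do not repeat the graph or the outcome regression, although their proofs use both. Two examples show that neither can be omitted. In each, $A$ is a fair coin, $\nu$, $W$ and $\varepsilon$ are standard normal, these four variables are independent, and $D=A(X+W)$ with $X$ scalar and $c=0$. Assumptions \ref{a1}--\ref{a4} hold, both PS models are correct, and \eqref{eq:msm} holds with all coefficients zero. The estimators converge to their population values by Lemma~\ref{lem:solve} below.

\subsection{Failure of the Outcome Regression}

Take $X=Z_1=Z_2=\nu$ and $Y(a,d)=aXd^2+\varepsilon$, so that \eqref{eq:graph} holds but \eqref{eq:outcome} does not. Subtracting the third row of $E(U_{11})=0$ from the second gives $\gamma_{11}=E\{WX(X+W)^2\}=2$, whereas $\psi_{11}=0$.

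\subsection{Failure of the Graph}

Take $Y(a,d)=\varepsilon$ and $X=Z_1=A+\varepsilon+\nu$, with $Z_2$ empty. Then $E(Y\mid A,D,X)=(X-A)/2$, so \eqref{eq:outcome} holds but \eqref{eq:graph} does not. Here $\gamma_{11}=0$ and $m_a=(X-a)/2$ is correct. Yet $\gamma_{21}=E(m_1-m_0)=-1/2$, whereas $\psi_{12}=0$.

\section{Discussion}\label{sec:disc}

We have derived the large sample properties of the two-stage estimator from the ordinary law of large numbers and central limit theorem. The argument also supplies existence and uniqueness of the solution, and it allows nonlinear covariate effects and scores arbitrarily close to zero or one.

The proof makes specific use of the logistic link adopted by \citet{wang25}. The logarithm of a probit weight is not Lipschitz in the linear predictor, so the same route would require more of the covariate tails in that case. We have also kept the dose slope constant. Section~\ref{sec:depart} shows that removing this restriction calls for a different Stage~I estimator.

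\begin{thebibliography}{99}
\bibitem[Akkaya Hocagil et al.(2021)]{ah21}
Akkaya Hocagil, T., Cook, R. J., Jacobson, S. W., Jacobson, J. L. and Ryan, L. M. (2021). Propensity score analysis for a semi-continuous exposure variable: a study of gestational alcohol exposure and childhood cognition. \emph{J. R. Stat. Soc. A} 184, 1390--1413.
\bibitem[Bach(2010)]{bach10}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.
\bibitem[Bang and Robins(2005)]{br05}
Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--972.
\bibitem[Ding(2023)]{ding23}
Ding, P. (2023). A first course in causal inference. arXiv:2305.18793.
\bibitem[Hjort and Pollard(2011)]{hp11}
Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\bibitem[Imai and van Dyk(2004)]{iv04}
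Imai, K. and van Dyk, D. A. (2004). Causal inference with general treatment regimes: generalizing the propensity score. \emph{J. Amer. Statist. Assoc.} 99, 854--866.
\bibitem[Kuchibhotla(2018)]{kuch18}
Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\bibitem[Ma and Wang(2019)]{mw19}
Ma, X. and Wang, J. (2019). Robust inference using inverse probability weighting. arXiv:1810.11397, version of May 2019.
\bibitem[Newey and McFadden(1994)]{nm94}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
\bibitem[Owen(1990)]{owen90}
Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\bibitem[Robins et al.(1992)]{rmn92}
Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.
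\bibitem[Robins et al.(1994)]{rrz94}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem[Rosenbaum and Rubin(1983)]{rr83}
Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.
\bibitem[van der Vaart(1998)]{vdv98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vansteelandt and Daniel(2014)]{vd14}
Vansteelandt, S. and Daniel, R. M. (2014). On regression adjustment for the propensity score. \emph{Stat. Med.} 33, 4053--4072.
\bibitem[Wang et al.(2025)]{wang25}
Wang, X., Cook, R. J., Zhu, Y., Akkaya-Hocagil, T., Carter, R. C., Jacobson, S. W., Jacobson, J. L. and Ryan, L. M. (2025). Two-stage estimation for causal inference involving semi-continuous exposures. arXiv:2511.20985.
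\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Identification}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $q(a,d,X)=E\{y(a,d,X,\varepsilon)\mid X\}$. Assumption~\ref{a1} and \eqref{eq:graph} give $E(Y\mid A,D,X)=q(A,D,X)$. By \eqref{eq:outcome} and positivity, $q(a,d,X)=\kappa a(d-c)+r_a(X)$ almost surely, for $a=0,1$ and almost every $d\in\mathcal I$. Take expectations and compare slopes and intercepts with \eqref{eq:msm}.
\end{proof}

\section{Proofs of the Large Sample Properties}\label{app:large}
\subsection{Convergence of the Solutions}

The two lemmas of this subsection use only Assumption~\ref{a4}, the bounds $0<\pi<1$ for $\pi=P(A=1\mid X)$, and the existence of a density for $D$ given $(A=1,X)$. Write $Z=\bar Z_2$. Call a function $g>0$ \emph{admissible} if $\log g$ is Lipschitz. The functions $\sigma(t)$, $1-\sigma(t)$ and $e^t$ are admissible, as are their products and reciprocals.

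\begin{lemma}\label{lem:weights}
Under Assumption \ref{a4}\textup{(i)}, $E(U_{22})=0$ has a unique root $\alpha_2$, and with probability tending to one $\Pn U_{22}=0$ has a unique root $\hat\alpha_2$. If $g$ is admissible and $F$ is a function of one observation with $Fg(Z'\alpha_2)$ integrable, then
\[
\Pn\{Fg(Z'\alpha)\}\pto E\{Fg(Z'\alpha_2)\}
\]
uniformly over $\alpha$ in the segment from $\alpha_2$ to $\hat\alpha_2$.
\end{lemma}

\begin{proof}
The function $U_{22}$ is the gradient of $\ell(\alpha)=AZ'\alpha-\log(1+e^{Z'\alpha})$, and $\|U_{22}\|\le\|Z\|$. The mean $E\ell(\alpha)$ is strictly concave and is at most $-E\{\min(\pi,1-\pi)|Z'\alpha|\}$. The last expectation is a norm in $\alpha$, so $E\ell$ attains its maximum, at the unique root $\alpha_2$.

Put $s_n=\|\Pn U_{22}(\alpha_2)\|$ and $K_n=\max_{i\le n}\|Z_i\|$. Chebyshev's inequality gives $s_n=O_p(n^{-1/2})$. Since $E\|Z\|^2<\infty$, we have $P(K_n^2>\epsilon n)\le nP(\|Z\|^2>\epsilon n)\to0$ for each $\epsilon>0$. Hence $K_ns_n\pto0$.

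Let $\dot\sigma=\sigma(1-\sigma)$, and let $\lambda_n$ be $e^{-1}$ times the least eigenvalue of $\Pn\{\dot\sigma(Z'\alpha_2)ZZ'\}$. By the law of large numbers, $\lambda_n$ has a positive limit. The derivative of $\log\dot\sigma$ is $1-2\sigma\in(-1,1)$. So for $\|u\|\le1/K_n$, the Hessian of $-\Pn\ell$ at $\alpha_2+u$ has all eigenvalues at least $\lambda_n$, and
\begin{equation}\label{eq:radial}
u'\Pn U_{22}(\alpha_2+u)\le\|u\|(s_n-\lambda_n\|u\|).
\end{equation}
With probability tending to one, $K_ns_n<\lambda_n$, which makes \eqref{eq:radial} negative on the boundary of this ball. The maximum of $\Pn\ell$ over the ball is then interior. It is therefore a root $\hat\alpha_2$, unique by strict concavity, and \eqref{eq:radial} gives
\[
\delta_n:=K_n\|\hat\alpha_2-\alpha_2\|\le K_ns_n/\lambda_n\pto0 .
\]
Finally, let $L$ be the Lipschitz constant of $\log g$. On the segment, $|Z_i'(\alpha-\alpha_2)|\le\delta_n$ for every $i$, so
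\[
\bigl|\Pn\{Fg(Z'\alpha)\}-\Pn\{Fg(Z'\alpha_2)\}\bigr|\le(e^{L\delta_n}-1)\,\Pn|Fg(Z'\alpha_2)| .
\]
The law of large numbers completes the proof.
\end{proof}

Let $\beta$ collect the parameters other than $\alpha_2$, and put
\[
p_n(b)=\Pn U(b,\hat\alpha_2),\qquad p(b)=E\{U(b,\alpha_2)\}.
\]
By \eqref{eq:stage1} and \eqref{eq:stage2}, these are polynomial maps of degree at most three.

\begin{lemma}\label{lem:solve}
Under Assumption~\ref{a4}, the coefficients of $p_n$ converge in probability to those of $p$. The root $\Omega$ exists and is unique, so is $\hat\Omega$ with probability tending to one, and $\hat\Omega\pto\Omega$. The same holds for Stage~I alone under \textup{(i)} and \textup{(ii)}. It holds for Stage~II alone under \textup{(i)} and \textup{(iii)}, with any $\hat\gamma_{11}$ that converges in probability to a constant $\gamma_{11}$.
\end{lemma}

\begin{proof}
Each coefficient of $p_n$ is a finite sum of averages $\Pn\{Fg(Z'\hat\alpha_2)\}$, with $g$ one of $1$, $\sigma$, $1/\sigma$ and $1/(1-\sigma)$. These converge by Assumption~\ref{a4} and Lemma~\ref{lem:weights}.

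Now solve for $\alpha_1,\gamma_1,\theta_a,\gamma_2$ in that order. Each equation is linear in its own unknown and does not involve the later ones. In the population, the matrices to be inverted are
\begin{equation}\label{eq:grams}
E(A\bar Z_1\bar Z_1'),\qquad E(AQQ'),\qquad E\{I(A=a)VV'\},\qquad
\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\end{equation}
All are positive definite. Indeed, $0<\pi<1$ and (i) imply that no nonzero affine function of $X$ vanishes almost surely on $\{A=a\}$. For the second matrix, use also that $S_1$ is not constant and that $D$ is not a function of $X$ on $\{A=1\}$. By Cramer's rule, near the population values each solution is a continuous function of the coefficients and of the earlier solutions. Convergence follows one step at a time. Condition (ii) enters only for $\gamma_1$, condition (iii) only for $\gamma_2$, and Stage~II depends on Stage~I only through $\hat\gamma_{11}$.
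\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Lemma~\ref{lem:solve} gives $\hat\phi_1\pto\phi_1$, so it remains to find $\gamma_{11}$. Put $W=D-S_1$. As the model for $S_1$ is correct, $E(AW\mid X)=0$. By \eqref{eq:outcome}, Lemma~\ref{lem:id} and $D=W+S_1$, there is a function $h$ with
\[
E(Y-Q'\gamma_1\mid A=1,D,X)=(\psi_{11}-\gamma_{11})W+h(X).
\]
Subtracting the third row of $E(U_{11})=0$ from the second therefore gives
\[
0=E\{AW(Y-Q'\gamma_1)\}=(\psi_{11}-\gamma_{11})E(AW^2)+E\{E(AW\mid X)h(X)\}.
\]
The last term is zero, and $E(AW^2)>0$ because the dose has a conditional density. Hence $\gamma_{11}=\psi_{11}$. \qed

\subsection{Proof of Theorem \ref{t2}}

By Lemma~\ref{lem:solve}, $\hat\gamma_2$ converges to the population root with $\gamma_{11}=\psi_{11}$. At this value, \eqref{eq:outcome} and Lemma~\ref{lem:id} give $E(R\mid A,X)=r_A(X)$. The equation $E(U_{21})=0$ says that $\mu_a=E\{m_a+w_a(R-m_a)\}$ for $a=0,1$. Conditioning on $(A,X)$ and then on $X$ yields
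\[
\mu_a-E\{r_a(X)\}=E\bigl[\{E(w_a\mid X)-1\}\{r_a(X)-m_a\}\bigr].
\]
The first factor vanishes if the model for $S_2$ is correct, and the second vanishes if the imputation model is correct. In either case $\mu_a=\psi_0+\psi_{12}a$ by Lemma~\ref{lem:id}. \qed

\subsection{Proof of Theorem \ref{t3}}

Consistency is Lemma~\ref{lem:solve}. In the order $\alpha_2,\alpha_1,\gamma_1,\theta_0,\theta_1,\gamma_2$, the matrix $\mathcal A$ is block triangular. Its diagonal blocks are $E\{\dot\sigma(Z'\alpha_2)ZZ'\}$ and the matrices \eqref{eq:grams}, so it is invertible.

Move from $\Omega$ to $\hat\Omega$ by changing first $\alpha_2$ and then $\beta$. Since $p_n(\hat\beta)=0$,
\begin{align*}
-\Pn U(\Omega)&=\Pn\{U(\beta,\hat\alpha_2)-U(\beta,\alpha_2)\}+\{p_n(\hat\beta)-p_n(\beta)\}\\
&=G_n(\hat\alpha_2-\alpha_2)+H_n(\hat\beta-\beta).
\end{align*}
Here $G_n$ is the average of $\Pn\{\partial U(\beta,\alpha)/\partial\alpha'\}$ over the segment from $\alpha_2$ to $\hat\alpha_2$, and $H_n$ is the average of $\partial p_n/\partial b'$ over the segment from $\beta$ to $\hat\beta$.

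The matrix $H_n$ is a polynomial in $\hat\beta$ and the coefficients of $p_n$, so $H_n\pto E(\partial U/\partial\beta')$ by Lemma~\ref{lem:solve}. The entries of $\partial U(\beta,\alpha)/\partial\alpha'$ are sums of entries of
\[
-\dot\sigma(Z'\alpha)ZZ',\qquad -A(R-m_1)e^{-Z'\alpha}Z',\qquad (1-A)(R-m_0)e^{Z'\alpha}Z' .
\]
At $\alpha_2$, the first is integrable by Assumption~\ref{a4}(i). The other two are integrable because they have disjoint supports and $\mathcal A$ is finite. Lemma~\ref{lem:weights} thus gives $G_n\pto E(\partial U/\partial\alpha_2')$. Therefore
\[
\sqrt n\,\Pn U(\Omega)=\{\mathcal A+o_p(1)\}\sqrt n(\hat\Omega-\Omega).
\]
The left side converges in distribution to $N(0,\mathcal B)$ by the central limit theorem, and Slutsky's lemma gives the result. \qed

\subsection{Proof of Corollary \ref{cor}}

For the functions \eqref{eq:variants}, the last matrix in \eqref{eq:grams} becomes
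\[
\sum_{a=0}^1E(w_a)(1,a)'(1,a)\qquad\text{or}\qquad E\{(1,A,S_2)'(1,A,S_2)\}.
\]
The first is positive definite because $E(w_a)>0$. So is the second, because $S_2$ is not constant and $A$ is not a function of $X$. For IPW, the proofs of Lemma~\ref{lem:solve} and Theorem~\ref{t3} apply with $\mu_a$ in place of $m_a$. For PS regression they apply with the admissible functions $\sigma$, $\sigma^2$, $\dot\sigma$ and $\sigma\dot\sigma$. Every term of the derivative in $\alpha$ other than $R\dot\sigma(Z'\alpha)Z'$ is bounded by a multiple of $\|Z\|$, so that term too is integrable at $\alpha_2$ when $\mathcal A$ is finite.

Now let $\gamma_{11}=\psi_{11}$ and $S_2=\pi$. For IPW, $\mu_a=E(w_aR)/E(w_a)=E\{r_a(X)\}$. For PS regression, subtracting the third population equation from the second gives
\[
0=E\{(A-\pi)(R-\gamma_{21}A)\}=E\bigl[\pi(1-\pi)\{r_1(X)-r_0(X)-\gamma_{21}\}\bigr],
\]
so $\gamma_{21}=r_1-r_0$ when this difference is constant. In both cases Lemma~\ref{lem:id} gives $\gamma_{21}=\psi_{12}$. \qed

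\end{document}
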